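\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\bA}{\mathfrak A}
\newcommand{\bF}{\mathfrak F}
\newcommand{\bG}{\mathfrak G}
\newcommand{\bK}{\mathfrak K}
\newcommand{\bM}{\mathfrak M}
\newcommand{\bS}{\mathfrak S}
\newcommand{\Proj}{\mathscr P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bz}{\mathbf z}
\newcommand{\bt}{\mathbf t}
\numberwithin{equation}{section}

\title[No Dichotomy for $\omega$-categorical Groups unless P${}={}$NP]{No Dichotomy for Equations and Disequalities in $\omega$-categorical Groups unless P${}={}$NP}
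\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bodirsky and Quinn-Gregson proved that the satisfiability problem for equations and disequalities in an $\omega$-categorical abelian group is in P or NP-complete. We show that, unless $\mathrm P=\mathrm{NP}$, the dichotomy fails already at nilpotency class two: for every prime $p$ there is an $\omega$-categorical group of class two and exponent $p^2$ for which the problem is neither in P nor NP-hard. Unconditionally, such groups realise every decision problem up to an arbitrarily small superpolynomial overhead. For every language $\mathcal L$ and every computable non-decreasing unbounded function $\alpha$ there is such a group whose problem is $\mathcal L$-hard and can be solved in time $O(n^{\alpha(n)})$ with an oracle for $\mathcal L$. None of our groups satisfies the algebraic hardness condition that describes the border in the abelian case. The construction replaces forbidden substructures by linear equations in exterior powers.
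\end{abstract}

\maketitle

\section{Introduction}
Over a fixed finite group, systems of equations with constants can be solved in polynomial time if the group is abelian, and the problem is NP-complete otherwise~\cite{GR}. That there are no other possibilities is now an instance of the dichotomy theorem of Bulatov~\cite{Bul} and Zhuk~\cite{Zhuk} for finite-domain constraint satisfaction problems (CSPs).

Bodirsky and Quinn-Gregson~\cite{BQ} carried the subject over to $\omega$-categorical algebras $\bA$. They consider the problem $\Csp(\bA,\neq)$, whose input is a finite conjunction of equations $s=t$ and disequalities $s\neq t$ between terms, and which asks for a solution in $\bA$. They prove that it is in P or NP-hard if $\bA$ is an abelian group or a semilattice. In both cases the hard side is described by the existence of a uniformly continuous minor-preserving map from the polymorphism clone $\Pol(\bA,\neq)$ to the clone $\Proj$ of projections on a two-element set. They also observe that the problem is undecidable for some of the $2^\omega$ homogeneous groups of Saracino and Wood~\cite{SW}. This counting argument leaves open whether the dichotomy holds for all $\omega$-categorical groups, since an undecidable problem may well be NP-hard.

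For $\omega$-categorical relational structures, Bodirsky and Grohe~\cite{BG} showed that every language $\mathcal L$ reduces to a CSP that lies in $\mathrm{coNP}^{\mathcal L}$, and that there are coNP-intermediate CSPs if $\mathrm P\neq\mathrm{NP}$. Gillibert, Jonu\v sas, Kompatscher, Mottet, and Pinsker~\cite{GJKMP} obtained such examples whose polymorphisms satisfy non-trivial identities. More recently, there are examples complete for each level of the polynomial hierarchy~\cite{GPR}, and stable examples of arbitrarily high complexity~\cite{BBHS}. None of these templates is a group.

The intermediate problems of~\cite{BG} are defined by forbidding finite substructures. Ladner's diagonalisation~\cite{Lad} applies because any finite number of these can be searched for in polynomial time. This step does not carry over to groups. Combinatorial objects can be coded in groups of class two~\cite{Mek,SW}, but $n$ variables generate exponentially many group elements, and looking for even one forbidden subgroup among them means solving a system of quadratic equations. The difficulty thus lies in proving \emph{upper} bounds while retaining $\omega$-categoricity.

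\subsection{Results}
Fix a prime $p$. Our first result says that $\omega$-categorical groups realise almost exactly every complexity.

\begin{theorem}\label{thm:universal}
Let $\mathcal L\subseteq\{0,1\}^*$, and let $\alpha\colon\omega\to\omega$ be computable, non-decreasing, and unbounded. Then there is an $\omega$-categorical group $\bG$ of nilpotency class two and exponent $p^2$ such that
\begin{itemize}
\item $\mathcal L$ has a polynomial-time many-one reduction to $\Csp(\bG,\neq)$, and
\item $\Csp(\bG,\neq)$ can be solved in deterministic time $O(n^{\alpha(n)})$ with an oracle for $\mathcal L$.
\end{itemize}
\end{theorem}

In particular, every Turing degree contains the existential theory of such a group. The second result rules out a dichotomy.

\begin{theorem}\label{thm:nodich}
Let $\mathcal Q$ be a decidable problem which is not in \textup{P}. Then there is an $\omega$-categorical group $\bG$ of nilpotency class two and exponent $p^2$ such that $\Csp(\bG,\neq)$ can be solved in time $n^{O(\log n)}$, is not in \textup{P}, and admits no polynomial-time Turing reduction from $\mathcal Q$. Hence, if $\mathrm P\neq\mathrm{NP}$, there is such a group for which $\Csp(\bG,\neq)$ is neither in \textup{P}, nor \textup{NP}-hard, nor \textup{coNP}-hard.
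\end{theorem}

We do not claim that this problem lies in NP. The nilpotency class is optimal by the abelian dichotomy of~\cite{BQ}, and for $p=2$ so is the exponent, since groups of exponent two are abelian. The third result shows that the algebraic criterion of~\cite{BQ} detects none of this complexity.

\begin{theorem}\label{thm:pol}
The groups in Theorems~\ref{thm:universal} and~\ref{thm:nodich} can be chosen so that $\bG^2\hookrightarrow\bG$ and $\Pol(\bG,\neq)$ has no uniformly continuous minor-preserving map to $\Proj$.
\end{theorem}

Since $\bG^2\hookrightarrow\bG$, disequalities can be tested one at a time (see~\cite{BQ}). So Theorem~\ref{thm:nodich} also holds for the problem of deciding whether a set of equations entails a further equation in $\bG$.

\subsection{Outline}
Section~\ref{sect:prelim} lists the known results that we use. In Section~\ref{sect:systems} we constrain vector spaces with bilinear maps by \emph{linear} equations between tensors from exterior powers. By duality, such a constraint holds if and only if it has a certificate, which consists of multilinear maps. There are infinitely many of these maps, but they are alternating in more and more arguments, so almost all of them vanish on a space of given dimension. This yields $\omega$-categoricity. Section~\ref{sect:groups} turns the resulting structures into groups and reduces their CSPs to linear algebra. In Section~\ref{sect:languages} we choose the linear equations so that they encode a language, and prove the theorems. Section~\ref{sect:conclusion} contains open problems.

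Several ingredients have precedents. The amalgamation of bilinear maps to produce groups of class two goes back to Baudisch (see~\cite[Section~3]{DMRS}), and Fra\"iss\'e limits of multilinear forms are studied in~\cite{HS}. Our equations are a linear substitute for the forbidden tournaments of Henson~\cite{Hen}, which underlie~\cite{BG}, and our certificates resemble Nullstellensatz refutations~\cite{BIKPP}.

\section{Preliminaries}\label{sect:prelim}
{\bf Conventions.} Vector spaces are over $\mathbb F_p$, and $[y,z]=y^{-1}z^{-1}yz$. After introducing new variables, an instance of $\Csp(\bG,\neq)$ consists of constraints $yz=y'$ and $y\neq z$ on variables. Instances have size at least two.

We use the following facts for structures with finitely many sorts and a countable signature~\cite[Sections~7.1 and~7.3]{Hod}. Let $\mathcal K$ be a non-empty class of finite structures that has countably many isomorphism types, is closed under substructures, and has the joint embedding and amalgamation properties. Then $\mathcal K$ is the age of a countable homogeneous structure, its \emph{Fra\"iss\'e limit}, which embeds every countable structure whose age is contained in $\mathcal K$. A countable structure is $\omega$-categorical if and only if its automorphism group has finitely many orbits of $n$-tuples for each $n$.

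The next two results are needed only for Theorem~\ref{thm:pol}. We write $\bK_3$ for the complete graph on $\{1,2,3\}$. A formula is \emph{primitive positive} if it is an existentially quantified conjunction of atomic formulas.

\begin{theorem}[Barto, Opr\v sal, and Pinsker~\cite{BOP}]\label{thm:wonder}
Let $\bA$ be a countable $\omega$-categorical structure such that $\Pol(\bA)$ has a uniformly continuous minor-preserving map to $\Proj$. Then some primitive positive formula defines a digraph on a finite power of $\bA$ that has homomorphisms from and to $\bK_3$.
\end{theorem}

\begin{theorem}[Greenwell and Lov\'asz~\cite{GL}]\label{thm:K3}
For $n\geq 1$, every homomorphism $\bK_3^n\to\bK_3$ is a projection followed by a permutation.
\end{theorem}

\section{Bilinear Systems}\label{sect:systems}

\subsection{Schemes}
A \emph{system} $\bS$ consists of vector spaces $U,V,W,Z$, bilinear maps
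$$\beta\colon U\times V\to W,\qquad \gamma\colon U\times U\to W,$$
and linear maps $f_0,f_1,g\colon V\to W$ and $c\colon V\to Z$. Put
$$X_k:=\Lambda^kU\otimes V,\qquad Y_k:=\Lambda^kU\otimes W,$$
where $\Lambda^kU=0$ for $k<0$. Thus $X_0=V$. The maps $f_0,f_1,g$ induce maps $X_k\to Y_k$, which we denote by the same letters. For $x_1,\dots,x_k\in U$ and $I\subseteq[k]:=\{1,\dots,k\}$, let $x_I$ be the exterior product of the $x_i$ with $i\in I$, in increasing order. Define linear maps $\partial\colon X_k\to Y_{k-1}$ and $\delta\colon X_k\to Y_{k-2}\otimes V$ by
\begin{align*}
\partial(x_{[k]}\otimes v)&:=\sum_i(-1)^{k-i}\,x_{[k]\setminus\{i\}}\otimes\beta(x_i,v),\\
\delta(x_{[k]}\otimes v)&:=\sum_{i<j}(-1)^{i+j}\,x_{[k]\setminus\{i,j\}}\otimes\big(\gamma(x_i,x_j)-\gamma(x_j,x_i)\big)\otimes v.
\end{align*}
They are well defined because the right-hand sides are multilinear and vanish whenever $x_i=x_{i+1}$ for some $i$.

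\begin{definition}\label{def:scheme}
A \emph{scheme} consists of a set of unknowns, each with a \emph{level} $k\in\omega$, a distinguished unknown of level $0$, and a set of equations of the following forms:
\begin{enumerate}
\item $\delta T=0$;
\item $\partial T=0$, or $\partial T=gT'$ where the level of $T'$ is one less than that of $T$;
\item $gT=f_aT'$, or $T=T'$, or $T=T'+T''$, for unknowns of equal level and $a\in\{0,1\}$.
\end{enumerate}
We require that each level has only finitely many unknowns, and that every unknown occurs on the left of an equation of form (1) and of an equation of form (2).
\end{definition}

Fix a scheme until the end of Section~\ref{sect:groups}. An unknown of level $k$ ranges over $X_k$. For a finite system $\bS$, let $M(\bS)$ be the direct sum of these spaces, one for each unknown. For $\bt\in M(\bS)$, let $\bt_*\in V$ be the component at the distinguished unknown. Let $N(\bS)$ be the direct sum of the spaces in which the equations take their values, one for each equation. Subtracting right-hand sides from left-hand sides gives a linear map
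$$d\colon M(\bS)\to N(\bS).$$
Each summand of $N(\bS)$ is the tensor product of some $\Lambda^kU$ with $V$, $W$, or $W\otimes V$, and we call $k$ its \emph{degree}. There are finitely many summands of each degree. Put
$$K(\bS):=\{\bt_*\mid d\bt=0\}\subseteq V.$$
This space does not depend on $Z$ and $c$, and a homomorphism $\bS\to\bS'$ maps $K(\bS)$ into $K(\bS')$.

We call $\bS$ \emph{admissible} if $c$ vanishes on $K(\bS)$. A \emph{certificate} for $\bS$ is a linear map $\varphi\colon N(\bS)\to Z$ such that
\begin{equation}\label{eq:cert}
\varphi(d\bt)=c(\bt_*)\quad\text{for all }\bt\in M(\bS).
\end{equation}
By linear algebra, $\bS$ is admissible if and only if it has a certificate.

\subsection{Frames}
A group has no sorts. We therefore add auxiliary spaces, which will allow us to recover the sorts by group equations.

\begin{definition}
A \emph{frame} $\bF$ is a system together with
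\begin{itemize}
\item vector spaces $H_1,\dots,H_{15}$;
\item bilinear maps $\nu_i\colon H_{i+1}\times H_{i+1}\to H_i$ for $i\in[14]$;
\item bilinear maps $\mu_j\colon H_j\times H_{16-j}\to B_j$ for $j\in[7]$, where
$$(B_1,\dots,B_7):=(Z,W,U,V,V,V,V);$$
\item for each $A\in\{H_1,\dots,H_{15},U,V\}$, an abelian group $\tilde A$ that contains $A$ as a subgroup and satisfies $p\tilde A\subseteq A$.
\end{itemize}
\end{definition}

The \emph{sorts} of $\bF$ are the groups $\tilde A$, $W$, and $Z$. A \emph{homomorphism} of frames is a family of additive maps between the sorts that preserves the subgroups $A$ and commutes with the operations. Products are formed componentwise. Notions defined for systems apply to a frame through its underlying system. Note that in the list
\begin{equation}\label{eq:order}
\tilde H_{15},\ \dots,\ \tilde H_1,\ \tilde U,\ \tilde V,\ W,\ Z
\end{equation}
each of the linear and bilinear operations takes its values in a later sort than its arguments.

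Let $\mathcal K$ be the class of finite frames equipped with a certificate. We view its members as first-order structures as follows. Each $A$ is a predicate on $\tilde A$. The certificate is given by one multilinear operation for each summand of $N$, alternating in the arguments from $U$. Operations take the value $0$ outside their domains. It suffices to check~\eqref{eq:cert} on decomposable tensors, so~\eqref{eq:cert} is a set of identities between these operations. Hence $\mathcal K$ is closed under substructures and finite products.

\begin{lemma}\label{lem:count}
Up to isomorphism, there are finitely many pairs $(\bF,\bar a)$ where $\bF\in\mathcal K$ is generated by the $n$-tuple $\bar a$. For fixed $k$, the number of those whose certificate vanishes on all summands of degree greater than $k$ is at most $2^{\operatorname{poly}(n)}$.
\end{lemma}
\begin{proof}
All sorts have exponent dividing $p^2$. If $\tilde A$ has $r$ generators, then $\dim A\leq r$. Going through~\eqref{eq:order}, we see that every sort other than $Z$ has polynomially many generators, since the certificate takes its values in $Z$. Summands of degree greater than $\dim U$ are zero. So only boundedly many operations are non-zero, and $\dim N(\bF)$ and $\dim Z$ are bounded in terms of $n$. This proves the first statement.

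For the second, the summands of degree at most $k$ have polynomial total dimension, and hence so does $Z$. The pair $(\bF,\bar a)$ is then described by polynomially many structure constants from $\mathbb Z_{p^2}$.
\end{proof}

\subsection{Amalgamation}
The next proof is the reason for the equations of form (1) and (2).

\begin{proposition}\label{prop:amalg}
The class $\mathcal K$ has the amalgamation property.
\end{proposition}
\begin{proof}
Let $\bF_0$ be a common substructure of $\bF_1,\bF_2\in\mathcal K$, and let $\varphi_1,\varphi_2$ be the certificates of $\bF_1,\bF_2$. We define a frame $\bF$. Each sort other than $W$ is the pushout of the corresponding abelian groups, and $A(\bF):=A(\bF_1)+A(\bF_2)$. Then
$$A(\bF)\cap\tilde A(\bF_i)=A(\bF_i)\quad\text{and}\quad A(\bF_1)\cap A(\bF_2)=A(\bF_0).$$
Choose a basis of $A(\bF_0)$. Extend it by \emph{red} vectors to a basis of $A(\bF_1)$, and by \emph{blue} vectors to a basis of $A(\bF_2)$. Together these vectors form a basis of $A(\bF)$. A tuple of basis vectors is \emph{mixed} if it has both a red and a blue entry.

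Let $W^\circ$ be the pushout of the spaces $W(\bF_i)$, with a basis chosen in the same way, and put $W(\bF):=W^\circ\oplus W^\times$. Here $W^\times$ has a new basis vector $\beta(x,v)$ for each mixed pair $(x,v)$ from $U\times V$, and a new basis vector $\gamma(x,x')$ for each mixed pair $(x,x')$ from $U\times U$. The maps $\nu_i$ and $\mu_j$ vanish on mixed pairs. All other values on basis vectors are inherited from $\bF_1$ and $\bF_2$. This defines a frame that contains both.

The chosen bases induce bases of $M(\bF)$ and $N(\bF)$, whose elements we call \emph{monomials}. The spaces $M(\bF_i)$ and $N(\bF_i)$ are spanned by monomials, and $N(\bF_1)\cap N(\bF_2)=N(\bF_0)$.

\medskip
{\bf Claim.} If $d\bt\in N(\bF_1)+N(\bF_2)$, then $\bt\in M(\bF_1)+M(\bF_2)$.

Let $T\in X_k$ be a component of $\bt$. No monomial with a factor from $W^\times$ occurs in $d\bt$, and $g$ takes its values in $W^\circ$. By the equations of form (1) and (2) for $T$, no such monomial occurs in $\delta T$ or in $\partial T$.

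Suppose that a mixed monomial $x_{[k]}\otimes v$ occurs in $T$. Then some pair $(x_i,v)$ or some pair $(x_i,x_j)$ is mixed. In the first case, $x_{[k]\setminus\{i\}}\otimes\beta(x_i,v)$ occurs in the $\partial$-image of this monomial and of no other, so it occurs in $\partial T$. In the second case, $x_{[k]\setminus\{i,j\}}\otimes\gamma(x_i,x_j)\otimes v$ occurs in $\delta T$ for the same reason. Both are impossible, which proves the claim.

\medskip
We want to define a certificate for $\bF$ by
$$\varphi(n_1+n_2+d\bt):=\varphi_1(n_1)+\varphi_2(n_2)+c(\bt_*)\qquad\big(n_i\in N(\bF_i),\ \bt\in M(\bF)\big).$$
To see that this is consistent, suppose that $n_1+n_2+d\bt=0$. By the claim, $\bt=\bt_1+\bt_2$ with $\bt_i\in M(\bF_i)$. Then
$$n_0:=n_1+d\bt_1=-(n_2+d\bt_2)$$
lies in $N(\bF_0)$. By~\eqref{eq:cert}, the proposed value is $\varphi_1(n_0)-\varphi_2(n_0)=0$. Any linear extension of $\varphi$ to $N(\bF)$ is a certificate that extends $\varphi_1$ and $\varphi_2$.
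\end{proof}

Joint embedding is amalgamation over the zero frame. So $\mathcal K$ has a Fra\"iss\'e limit $\bM$. By Lemma~\ref{lem:count} and homogeneity, $\Aut(\bM)$ has finitely many orbits of $n$-tuples for each $n$.

\section{Groups}\label{sect:groups}

\subsection{The group of a frame}
For a frame $\bF$, let $\Gamma(\bF)$ be the direct sum of its sorts, and consider the subgroup
$$\Omega:=H_1\oplus\dots\oplus H_{15}\oplus U\oplus V\oplus W\oplus Z.$$
For $y\in\Gamma(\bF)$ we write $\bar y:=py\in\Omega$, with components $\bar y_1,\dots,\bar y_{15},\bar y_U,\bar y_V$. Let $\iota_j\colon B_j\to\Omega$ be the inclusion for $j\leq3$, and put
$$\iota_4(v):=v+f_0(v),\quad\iota_5(v):=v+f_1(v),\quad\iota_6(v):=v+g(v),\quad\iota_7(v):=v+c(v).$$
Define
$$b(y,z):=\sum_{i=1}^{14}\nu_i(\bar y_{i+1},\bar z_{i+1})+\sum_{j=1}^7\iota_j\mu_j(\bar y_j,\bar z_{16-j})+\beta(\bar y_U,\bar z_V)+\gamma(\bar y_U,\bar z_U).$$
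This map is biadditive, takes its values in $\Omega$, and vanishes if an argument lies in $\Omega$. Hence
$$yz:=y+z+b(y,z)$$
makes $\Gamma(\bF)$ a group, in which $\Omega$ is central and multiplication by elements of $\Omega$ is addition. Moreover,
\begin{equation}\label{eq:comm}
[y,z]=b(y,z)-b(z,y)\in\Omega,\qquad y^p=\bar y+\tbinom p2\,b(y,y)\in\Omega.
\end{equation}
The construction $\Gamma$ preserves homomorphisms, embeddings, and products. We call $\bG:=\Gamma(\bM)$ the \emph{group of the scheme}.

\begin{proposition}\label{prop:group}
The group $\bG$ is $\omega$-categorical of class two and exponent $p^2$, and $\bG^2\hookrightarrow\bG$. An instance of $\Csp(\bG,\neq)$ is satisfiable if and only if it has a solution in $\Gamma(\bF)$ for some finite admissible frame $\bF$.
\end{proposition}
\begin{proof}
An element of $\bG$ is a tuple of fixed length from $\bM$. So $\Aut(\bM)$ acts on $\bG$ by automorphisms with finitely many orbits of $n$-tuples. The last statement holds because $\bG$ is the directed union of the groups $\Gamma(\bF)$ for finite $\bF\subseteq\bM$, and every finite admissible frame has a certificate.

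By~\eqref{eq:comm}, the class is at most two and the exponent divides $p^2$. Both bounds are attained, since a frame with $V=0$, $\tilde U=\mathbb Z_{p^2}^2$, and non-symmetric $\gamma$ is admissible. Finally, the age of $\bM^2$ is contained in $\mathcal K$, so $\bM^2\hookrightarrow\bM$ and $\bG^2\hookrightarrow\bG$.
\end{proof}

\subsection{Reduction to linear algebra}

\begin{proposition}\label{prop:free}
From an instance $\Phi$ of $\Csp(\bG,\neq)$ one can compute in polynomial time a finite frame $\bF$ such that the satisfiability of $\Phi$ can be decided in polynomial time from $\Phi$ and a basis of $K(\bF)$. Neither computation depends on the scheme.
\end{proposition}
\begin{proof}
An equation $yz=y'$ of $\Phi$ reads $y+z+b(y,z)=y'$. Its component in a given sort involves only the components of $y,z,y'$ in this sort, and values of operations at arguments from earlier sorts of~\eqref{eq:order}. We construct $\bF$ in that order.

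To construct $\tilde A$, take the direct sum of one copy of $\mathbb Z_{p^2}$ for each variable and, for each operation with values in $A$, the tensor product of its argument spaces. Factor out the components of the equations in this sort. The operations are the canonical maps to the quotient, and $A$ is generated by their values and by $p\tilde A$. The sorts $W$ and $Z$ are constructed in the same way, with $\mathbb Z_p$ in place of $\mathbb Z_{p^2}$. There are 19 steps, and each increases the number of generators at most quadratically. So linear algebra over $\mathbb Z_{p^2}$ computes $\bF$ in polynomial time.

The generators define a solution $\eta$ of the equations of $\Phi$ in $\Gamma(\bF)$. By induction along~\eqref{eq:order}, every solution of these equations in a group $\Gamma(\bF')$ is the image of $\eta$ under a homomorphism $\bF\to\bF'$. If $\bF'$ is admissible, this homomorphism vanishes on $c(K(\bF))$.

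Let $\bF^-$ be obtained from $\bF$ by replacing $Z$ with $Z/c(K(\bF))$. Then $\bF^-$ is admissible, since $K$ does not depend on $Z$. By Proposition~\ref{prop:group}, $\Phi$ is therefore satisfiable if and only if the image of $\eta$ in $\Gamma(\bF^-)$ satisfies all disequalities of $\Phi$.
\end{proof}

\subsection{Polymorphisms}
The following counting argument is adapted from Barto, Kompatscher, Ol\v s\'ak, Pham, and Pinsker~\cite{BKOPP}; compare also~\cite[Theorem~1.5]{GJKMP}.

\begin{proposition}\label{prop:pol}
There is no uniformly continuous minor-preserving map from $\Pol(\bG,\neq)$ to $\Proj$.
\end{proposition}
\begin{proof}
Otherwise, Theorem~\ref{thm:wonder} gives a primitive positive definable digraph on some $G^e$, a homomorphism $h$ from $\bK_3$ to it, and a homomorphism $\chi$ from it to $\bK_3$. Choose a finite $\bF\subseteq\bM$ such that $\Gamma(\bF)$ contains the entries of $h(1),h(2),h(3)$ and witnesses for the edges between them.

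Let $R\subseteq\{1,2,3\}^n$ be non-empty and invariant under the diagonal action of the symmetric group $S_3$. Let $t_R$ be the $n$-tuple whose $i$-th entry is $(h(\rho_i))_{\rho\in R}\in\Gamma(\bF^R)^e$. For every embedding $\xi\colon\bF^R\to\bM$, the map $\chi\circ\xi\circ h^R$ is a homomorphism $\bK_3^R\to\bK_3$. By Theorem~\ref{thm:K3}, it is the projection to some coordinate $\rho\in R$ followed by a permutation. So $\chi(\xi(t_R))$ lies in the $S_3$-orbit of $\rho$. Every $\rho\in R$ arises in this way, because we may precompose $\xi$ with a permutation of the factors of $\bF^R$.

Thus $R$ is determined by the set of all tuples $\xi(t_R)$. By homogeneity, this set is an orbit of $\Aut(\bM)$. It is determined by the isomorphism type of the substructure of $\bF^R$ generated by the $O(n)$ components of $t_R$, with these components marked. The certificate of $\bF^R$ is computed coordinatewise, so it vanishes in degrees greater than $\dim U(\bF)$. By Lemma~\ref{lem:count} there are at most $2^{\operatorname{poly}(n)}$ such isomorphism types. But there are at least $2^{3^n/6}-1$ choices for $R$, a contradiction for large $n$.
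\end{proof}

\section{Languages}\label{sect:languages}
Fix integers $\ell_k\geq2^{(k+1)^2}$ for $k\in\omega$, and a set $L\subseteq\{0,1\}^*$ of words that all begin with~$1$.

\subsection{The scheme}
Informally, an equation $g(v)=f_a(v')$ is a step from $v$ to $v'$ that reads the letter $a$. An equation $g(v)=\beta(x,v')$ is a step that appends $x$ to the exterior factor and so passes to the next level. At level $k$ we forbid reading more than $\ell_k$ letters, reading ambiguously, and reading a word of $L$. The next level is entered only after $\ell_k$ letters, so that high levels are irrelevant for small instances.

Let $\bS$ be a finite system, and put $E_k:=\{T\in X_k\mid\partial T=0,\ \delta T=0\}$. For subspaces $Q\subseteq E_k$ and $Q'\subseteq E_{k+1}$, and for $a\in\{0,1\}$, define
\begin{align*}
r_a(Q)&:=\{T\in E_k\mid gT\in f_a(Q)\},\qquad r(Q):=r_0(Q)+r_1(Q),\\
s(Q')&:=\{T\in E_k\mid\text{some }\hat T\in X_{k+1}\text{ satisfies }\delta\hat T=0,\ \partial\hat T=gT,\ g\hat T\in f_0(Q')\}.
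\end{align*}
These operators are monotone. For $j\in\omega$ and a word $u=u_1\dots u_m$, put
$$D_k^j:=r^j(E_k),\qquad S_k^u:=r_{u_1}\cdots r_{u_m}(E_k),\qquad O_k^u:=\sum_{i=1}^mS_k^{u_1\dots u_{i-1}(1-u_i)}.$$
Let $K_k:=0$ for $k>\dim U$, and define by downward recursion
\begin{equation}\label{eq:K}
K_k:=D_k^{\ell_k+1}+\sum_{|u|\leq\ell_k}(S_k^u\cap O_k^u)+\sum_{u\in L,\ |u|\leq\ell_k}S_k^u+r_0^{\ell_k}s(K_{k+1}).
\end{equation}

\begin{lemma}
There is a scheme such that $K(\bS)=K_0$ for every finite system $\bS$.
\end{lemma}
\begin{proof}
The right-hand side of~\eqref{eq:K} is a finite expression in $+,\cap,r_0,r_1,s$ whose leaves are copies of $E_k$ and one copy of $K_{k+1}$. Substituting these expressions into each other gives an infinite tree for $K_0$. For each node that denotes a subspace of $E_k$, introduce an unknown $T$ of level $k$ with equations $\partial T=0$ and $\delta T=0$. If $T',T''$ are the unknowns of its children, add
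\begin{itemize}
\item $T=T'+T''$ at a node $+$;
\item $T=T'$ and $T=T''$ at a node $\cap$;
\item $gT=f_aT'$ at a node $r_a$;
\item $\delta\hat T=0$, $\partial\hat T=gT$, and $g\hat T=f_0T'$ at a node $s$, where $\hat T$ is new and of level $k+1$.
\end{itemize}
The unknown of the root is distinguished. The requirements of Definition~\ref{def:scheme} hold. Unknowns of level greater than $\dim U$ are zero, so induction on the remaining finite tree shows that $K(\bS)=K_0$.
\end{proof}

From now on, $\bG$ is the group of this scheme.

\subsection{The algorithm}
Fix an integer $C\geq1$ such that, for an instance of size $m$, all vector spaces of the frame in Proposition~\ref{prop:free} have dimension at most $m^C$. Let
$$\kappa(m):=\min\{k\mid\ell_k>m^{C(k+1)}\},$$
which exists because $\ell_k\geq2^{(k+1)^2}$.

\begin{proposition}\label{prop:alg}
There is an oracle algorithm, independent of $L$ and $(\ell_k)_{k\in\omega}$, with the following properties. Its input is an instance of size $m$, a number $\kappa$, and numbers $\ell_k\leq m^{C(k+1)}$ for $k<\kappa$. It runs in time $m^{O(\kappa+1)}$ and queries only words of length at most $m^{C(\kappa+1)}$. If $\kappa=\kappa(m)$ and the oracle is $L$, it decides whether the instance is satisfiable in $\bG$.
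\end{proposition}
\begin{proof}
By Proposition~\ref{prop:free} it suffices to compute $K_0$ for a system whose spaces have dimension at most $n:=m^C$. Note that $\dim E_k\leq n^{k+1}$.

We first show that the recursion can be started at level $\kappa$. Let $J:=n^{\kappa+1}<\ell_\kappa$. The spaces $D_\kappa^j$ decrease with $j$, and they are constant as soon as two consecutive ones agree. So $D_\kappa^j=D_\kappa^J$ for all $j\geq J$. Since $S_\kappa^u\subseteq D_\kappa^{|u|}$ and $r_0^{\ell_\kappa}s(K_{\kappa+1})\subseteq D_\kappa^{\ell_\kappa}$, we get
\begin{equation}\label{eq:top}
K_\kappa=D_\kappa^J+\sum_{|u|\leq J}(S_\kappa^u\cap O_\kappa^u)+\sum_{u\in L,\ |u|\leq J}S_\kappa^u.
\end{equation}
We evaluate~\eqref{eq:top}, and then~\eqref{eq:K} for $k=\kappa-1,\dots,0$. All words involved have length at most $J$. Each application of $+,\cap,r_a,s$ is Gaussian elimination in dimension $n^{O(\kappa+1)}$. It remains to deal with the exponentially long sums.

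Fix a level $k$, and call $u$ \emph{live} if $S_k^u\not\subseteq O_k^u$. If $u\neq u'$ have the same length, then $S_k^{u'}\subseteq O_k^u$, as one sees from the first position where they differ. So vectors chosen from $S_k^u\setminus O_k^u$, one for each live word $u$ of a given length, are linearly independent. Hence there are at most $n^{k+1}$ live words of each length.

Suppose that $u$ has a proper prefix that is not live, and let $u'$ be the shortest one. Then $S_k^u\subseteq S_k^{u'}=S_k^{u'}\cap O_k^{u'}$, so the contributions of $u$ are contained in that of $u'$. We may therefore restrict both sums to the words all of whose proper prefixes are live. There are at most $1+2Jn^{k+1}$ of these, and they can be listed by increasing length.
\end{proof}

\subsection{Chains}
For the lower bound, fix $k\in\omega$ and a word $w$ with $|w|\leq\ell_k$ that has no proper prefix in $L$. Consider the following word over $\{0,1,*\}$:
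$$\tau=\tau_1\dots\tau_n:=(0^{\ell_0}{*}0)(0^{\ell_1}{*}0)\cdots(0^{\ell_{k-1}}{*}0)\,w.$$
Let $t_1<\dots<t_k$ be the positions of the stars. A \emph{chain} in a system consists of $x_1,\dots,x_k\in U$ and $v_0,\dots,v_n\in V$ such that
\begin{equation}\label{eq:chain}
\begin{aligned}
g(v_{t-1})&=f_{\tau_t}(v_t)&&\text{if }\tau_t\neq *,&\qquad\beta(x_j,v_t)&=0&&\text{if }t>t_j,\\
g(v_{t-1})&=\beta(x_j,v_t)&&\text{if }t=t_j,&\gamma(x_i,x_j)&=\gamma(x_j,x_i)&&\text{for all }i,j.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:chain}
If $w\in L$, then $c(v_0)=0$ for every chain in a finite admissible system. If $w\notin L$, then some finite admissible system with $\gamma=0$ has a chain with $c(v_0)\neq0$.
\end{lemma}
\begin{proof}
Put $q_0:=0$ and $q_m:=t_m+1$ for $m\in[k]$. The longest star-free word that follows position $q_m$ in $\tau$ is $\sigma_m:=0^{\ell_m}$ if $m<k$, and $\sigma_k:=w$ if $m=k$. Given a chain, let $T_t:=x_{[m]}\otimes v_t$, where $m$ is the number of stars in $\tau_1\dots\tau_t$.

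Suppose that $w\in L$. By~\eqref{eq:chain} we have $\delta T_t=0$ for all $t$. If $t$ is the position of a star, then $\partial T_t=gT_{t-1}$, and otherwise $\partial T_t=0$. Hence $T_{q_k}\in S_k^w\subseteq K_k$. If $T_{q_{m+1}}\in K_{m+1}$, then $\hat T=T_{t_{m+1}}$ shows that $T_{q_m+\ell_m}\in s(K_{m+1})$, and so $T_{q_m}\in K_m$. Therefore $v_0\in K_0$ and $c(v_0)=0$.

Now suppose that $w\notin L$. Let $U$ and $V$ have bases $x_1,\dots,x_k$ and $v_0,\dots,v_n$. Let $W$ have a basis consisting of the symbols $f_a(v_t)$ for all $a$ and $t$, the symbols $\beta(x_j,v_t)$ for $t\leq t_j$, and the symbol $g(v_n)$. Define the remaining values of $g$ and $\beta$ by~\eqref{eq:chain}. Let $\gamma:=0$ and $Z:=\mathbb F_p$, and let $c$ return the coefficient of $v_0$. We have to show that this system is admissible.

Call a monomial $x_I\otimes v_t$ \emph{regular} if $t>t_j$ for all $j\in I$. The map $\partial$ sends regular monomials to zero, and the other monomials to non-zero vectors with pairwise disjoint supports. So $E_m$ is spanned by regular monomials. Each of $g,f_0,f_1$ maps monomials injectively to monomials. Hence, if $Q$ is spanned by regular monomials, then
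\begin{itemize}
\item[(a)] $r_a(Q)$ is spanned by the regular $x_I\otimes v_t$ with $\tau_{t+1}=a$ and $x_I\otimes v_{t+1}\in Q$;
\item[(b)] $s(Q)$ is spanned by the $x_I\otimes v_{t_j-1}$ with $I\subseteq[j-1]$ and $x_{I\cup\{j\}}\otimes v_{t_j+1}\in Q$.
\end{itemize}
To verify (b), note that the tensors $\hat T$ with $g\hat T\in f_0(Q)$ are spanned by the monomials $x_{I'}\otimes v_t$ with $\tau_{t+1}=0$ and $x_{I'}\otimes v_{t+1}\in Q$. For such a monomial we have $t\geq t_j$, where $j=\max I'$. Its image under $\partial$ is $g(x_{I'\setminus\{j\}}\otimes v_{t_j-1})$ if $t=t_j$, and zero otherwise.

It follows that all spaces in~\eqref{eq:K} are spanned by monomials. In particular, a monomial lies in a sum of such spaces only if it lies in one of them. We show that $T_{q_m}\notin K_m$ for $m=k,\dots,0$.

By (a), $T_{q_m}\in D_m^j$ implies $j\leq|\sigma_m|\leq\ell_m$, which excludes the first term of~\eqref{eq:K}. Also by (a), $T_{q_m}\in S_m^u$ implies that $u$ is a prefix of $\sigma_m$. In that case no word in the definition of $O_m^u$ is a prefix of $\sigma_m$, which excludes the second term. No prefix of $\sigma_m$ lies in $L$, which excludes the third. The fourth term is zero for $m=k$, by (a) and (b), since $K_{k+1}=0$. For $m<k$ it contains $T_{q_m}$ only if $T_{q_{m+1}}\in K_{m+1}$, which is false by induction.

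So $K_0$ is spanned by some of $v_1,\dots,v_n$, and $c(K_0)=0$.
\end{proof}

\subsection{Chains as group equations}
Let $\lambda_{15}(y)$ be the formula $y=y$. For $i\in[14]$ and $j\in[7]$, define primitive positive formulas
\begin{align*}
\lambda_i(y)&:=\exists z,z'\,\big(\lambda_{i+1}(z)\wedge\lambda_{i+1}(z')\wedge y^p=[z,z']\big),\\
\theta_j(e)&:=\exists y,z\,\big(\lambda_j(y)\wedge\lambda_{16-j}(z)\wedge e=[y,z]\big).
\end{align*}
For $y\in\Gamma(\bF)$, let $\hgt(y)$ be the largest $i$ with $\bar y_i\neq0$, or $0$ if there is none. The definition of $b$ and~\eqref{eq:comm} give the following.
\begin{itemize}
\item[(H1)] If $\hgt(y),\hgt(z)\leq i$, then the components of $b(y,z)$ in $H_l$ vanish for all $l\geq i$. If moreover $i\leq8$, then so do its components in $U$ and $V$.
\item[(H2)] If $\hgt(y)=i>0$, then $y^p$ has a non-zero component in $H_i$. If $\hgt(y)\leq8$, then the components of $y^p$ in $U$ and $V$ are $\bar y_U$ and $\bar y_V$.
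\end{itemize}

\begin{lemma}\label{lem:theta}
If $\Gamma(\bF)\models\theta_j(e)$, then $e\in\iota_j(B_j)+H_1+\dots+H_{j-1}$. In particular, $\theta_1(e)$ implies $e\in Z$.
\end{lemma}
\begin{proof}
By (H1), (H2), and downward induction, $\lambda_i(y)$ implies $\hgt(y)\leq i$. For $i\leq7$ the witnesses $z,z'$ have height at most $8$, so $\lambda_i(y)$ also implies $\bar y_U=\bar y_V=0$.

Now let $y,z$ be witnesses for $\theta_j(e)$, so that $e=b(y,z)-b(z,y)$. The terms with $\beta$ and $\gamma$ vanish. The terms with $\nu_i$ vanish for $i\geq j$, because $\hgt(y)\leq j$. For the same reason, $\mu_i(\bar z_i,\bar y_{16-i})=0$ for all $i$. Finally, $\mu_i(\bar y_i,\bar z_{16-i})\neq0$ requires $i\leq j$ and $16-i\leq16-j$, that is, $i=j$.
\end{proof}

We also write $\theta_Z,\theta_W,\theta_U,\theta_{f_0},\theta_{f_1},\theta_g,\theta_c$ for $\theta_1,\dots,\theta_7$. Let $\Phi_{k,w}$ be the conjunction of the following formulas in the variables $\bx_1,\dots,\bx_k$, $\bv_0,\dots,\bv_n$, $\be_0,\dots,\be_n$, and $\bz$:
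\begin{enumerate}
\item $\theta_U(\bx_j^p)$, $\theta_W(\be_t)$, and $\theta_g(\bv_t^p\be_t)$ for all $j$ and $t$;
\item $\theta_{f_a}(\bv_t^p\be_{t-1})$ if $\tau_t=a\in\{0,1\}$, and $\be_{t-1}=[\bx_j,\bv_t]$ if $t=t_j$;
\item $[\bx_j,\bv_t]=1$ for $t>t_j$, and $[\bx_i,\bx_j]=1$ for all $i,j$;
\item $\theta_Z(\bz)$, $\theta_c(\bv_0^p\bz)$, and $\bz\neq1$.
\end{enumerate}
After renaming the quantified variables apart and dropping the quantifiers, this is an instance of $\Csp(\bG,\neq)$. It can be computed from $\tau$ in polynomial time.

\begin{proposition}\label{prop:lower}
Suppose that $|w|\leq\ell_k$ and that $w$ has no proper prefix in $L$. Then $\Phi_{k,w}$ is satisfiable in $\bG$ if and only if $w\notin L$.
\end{proposition}
\begin{proof}
We use Proposition~\ref{prop:group}. Consider a solution in $\Gamma(\bF)$, where $\bF$ is finite and admissible. Put $H:=H_1\oplus\dots\oplus H_6$. Let $x_j$ be the $U$-component of $p\bx_j$, and let $v_t$ be the $V$-component of $p\bv_t$.

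By (1) and Lemma~\ref{lem:theta}, we have $\bx_j^p\in U+H$, $\be_t\in W+H$, and $\bv_t^p\in V+W+H$. By (H2), the elements $\bx_j$ and $\bv_t$ have height at most $6$, the $V$-component of $p\bx_j$ is zero, and the $U$-component of $p\bv_t$ is zero. So modulo $H$, \eqref{eq:comm} gives
$$\bv_t^p\equiv v_t,\qquad[\bx_j,\bv_t]\equiv\beta(x_j,v_t),\qquad[\bx_i,\bx_j]\equiv\gamma(x_i,x_j)-\gamma(x_j,x_i).$$
Now $\theta_g(\bv_t^p\be_t)$ implies $\be_t\equiv g(v_t)$. In the same way, (2) and (3) imply~\eqref{eq:chain}. By (4), $\bz$ is a non-zero element of $Z$ and equals $c(v_0)$. Hence $w\notin L$ by Lemma~\ref{lem:chain}.

Conversely, let $w\notin L$. We extend the system from Lemma~\ref{lem:chain} to a frame. Let $\tilde U$ and $\tilde V$ be free $\mathbb Z_{p^2}$-modules with $p\tilde U=U$ and $p\tilde V=V$. Choose $\bx_j\in\tilde U$ and $\bv_t\in\tilde V$ with $p\bx_j=x_j$ and $p\bv_t=v_t$, and put $\be_t:=g(v_t)$ and $\bz:=c(v_0)$. Since $\gamma=0$, we have $\bx_j^p=x_j$ and $\bv_t^p=v_t$. The commutator equations in (2) and (3) hold, and so does $\bz\neq1$. In each conjunct $\theta_j(e)$, the argument $e$ lies in $\iota_j(B_j)$.

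It remains to supply witnesses. Each quantified variable $y$ is the argument of exactly one formula $\lambda_i(y)$, and these variables are introduced in disjoint pairs. Let $\tilde H_i$ be the free $\mathbb Z_{p^2}$-module on the arguments of $\lambda_i$, let $H_i:=p\tilde H_i$, and assign each of these variables to itself. For the pair $(y,z)$ introduced by $\theta_j(e)$, put $\mu_j(\bar y,\bar z):=\iota_j^{-1}(e)$. For the pair $(z,z')$ introduced by $\lambda_i(y)$, put $\nu_i(\bar z,\bar z'):=\bar y$. Let $\mu_j$ and $\nu_i$ vanish on all other ordered pairs of basis vectors. Then every quantified variable $y$ satisfies $b(y,y)=0$, so $y^p=\bar y$, and all equations hold by~\eqref{eq:comm}. The frame is admissible because its system is.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Search for the least $a_k\geq2$ with $\alpha(a_k)\geq(k+1)^2$. Let $\ell_k$ be the maximum of $a_k^{(k+1)^2}$ and the number of steps of this search. Then in time polynomial in $k$ and $t$ one can decide whether $\ell_k\leq t$, and compute $\ell_k$ if so. For a word $u$ put $\hat u:=1^{|u|+1}0u$. No such word is a proper prefix of another. Let $L:=\{\hat u\mid u\notin\mathcal L\}$, and let $\bG$ be the resulting group. It has the stated algebraic properties by Proposition~\ref{prop:group}.

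Given $u$, let $k$ be least with $\ell_k\geq|\hat u|$. Then $k\leq|\hat u|$, and $\ell_j<|\hat u|$ for $j<k$. So $\Phi_{k,\hat u}$ can be computed in polynomial time. By Proposition~\ref{prop:lower}, it is satisfiable if and only if $u\in\mathcal L$.

Given an instance of size $m$, we compute $\kappa=\kappa(m)$ and $\ell_0,\dots,\ell_{\kappa-1}$, and apply Proposition~\ref{prop:alg}. If $\kappa\geq C$, then
$$a_{\kappa-1}^{\kappa^2}\leq\ell_{\kappa-1}\leq m^{C\kappa}\leq m^{\kappa^2},$$
so $a_{\kappa-1}\leq m$ and $\kappa^2\leq\alpha(m)$. The running time is therefore $m^{O(1+\sqrt{\alpha(m)})}$, which is $O(m^{\alpha(m)})$.
\end{proof}

The next proof is a delayed diagonalisation in the style of Ladner~\cite{Lad}.

\begin{proof}[Proof of Theorem~\ref{thm:nodich}]
Fix standard enumerations of the polynomial-time machines and of the polynomial-time oracle machines, where the $k$-th machine is stopped after $n^k+k$ steps. We construct $\ell_0<\ell_1<\cdots$ and $L\subseteq\{w_k\mid k\in\omega\}$, where $w_k:=1^{\ell_k-1}0$.

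At stage $k$ we know $\ell_0,\dots,\ell_{k-1}$ and $L_k:=L\cap\{w_0,\dots,w_{k-1}\}$. Let $\mathcal A_k$ be the problem decided by the algorithm of Proposition~\ref{prop:alg} with oracle $L_k$, where $\kappa$ is the least $j<k$ with $\ell_j>m^{C(j+1)}$, or $\kappa=k$ if there is none. Then $\mathcal A_k$ is in P. So the $k$-th oracle machine, with oracle $\mathcal A_k$, disagrees with $\mathcal Q$ on some input. Search for such an input, and let $m_k\geq2$ bound the sizes of the queries made on it.

Let $\ell_k$ be the least integer that exceeds $m_k^{C(k+1)}$, $2^{(k+1)^3}$, all earlier $\ell_j$, and the number of steps of this search. Put $w_k$ into $L$ if and only if the $k$-th polynomial-time machine accepts $\Phi_{k,w_k}$. This completes stage $k$.

Let $\bG$ be the resulting group. By Proposition~\ref{prop:lower}, the $k$-th polynomial-time machine gives the wrong answer on $\Phi_{k,w_k}$. Hence $\Csp(\bG,\neq)$ is not in P.

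For $m\leq m_k$ we have $\kappa(m)\leq k$. On instances of such a size the algorithm queries only words shorter than $\ell_k$, on which $L$ and $L_k$ agree. So $\Csp(\bG,\neq)$ and $\mathcal A_k$ agree on these instances, and the $k$-th oracle machine does not reduce $\mathcal Q$ to $\Csp(\bG,\neq)$.

To solve an instance of size $m$, we replay the construction. At stage $k$ we decide in time $m^{O(k+1)}$ whether $\ell_k\leq m^{C(k+1)}$. If so, we complete the stage in time $m^{O((k+1)^2)}$. If not, then $k=\kappa(m)=:\kappa$, and we know all words of $L$ of length at most $m^{C(\kappa+1)}$, so we can apply Proposition~\ref{prop:alg}. If $\kappa\geq1$, then $2^{\kappa^3}\leq\ell_{\kappa-1}\leq m^{C\kappa}$, and hence $\kappa^2\leq C\log_2m$. The total time is $m^{O(\log m)}$.

For the last statement, let $\mathcal Q$ be Boolean satisfiability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pol}]
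Both proofs above produce the group of a scheme, so Propositions~\ref{prop:group} and~\ref{prop:pol} apply.
\end{proof}

\section{Conclusion and Future Work}\label{sect:conclusion}
Unless $\mathrm P=\mathrm{NP}$, the dichotomy of~\cite{BQ} cannot be extended to any class that contains the $\omega$-categorical groups of class two and exponent $p^2$ for some prime $p$. The following questions remain open.
\begin{itemize}
\item Is every decision problem \emph{polynomial-time} Turing equivalent to $\Csp(\bG,\neq)$ for an $\omega$-categorical group $\bG$? Our overhead comes from the dimension of $\Lambda^kU$, and our proof of $\omega$-categoricity needs $k$ to be unbounded.
\item If $\mathrm P\neq\mathrm{NP}$, is there an $\omega$-categorical group for which the problem is in NP, but neither in P nor NP-complete? For relational structures this is asked in~\cite{BBHS,GPR}.
\item What happens for groups of class two and odd prime exponent, and for homogeneous groups? We use $p$-th powers to recover the sorts, and we obtain homogeneity only for an expansion with infinitely many operations.
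\end{itemize}

\end{document}
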